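# A short proof of the convergence rates of kernel density estimators for mixing random fields on a Riemannian manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nefzi, Khardani and Yao (2025) obtained rates of convergence for the kernel density estimator of an $\alpha$-mixing random field with values in a compact Riemannian manifold. We give a short, self-contained proof of their results. Both of their theorems follow from one covariance estimate, with no separation of near and distant sites and no exponential inequality. This also removes the additional bandwidth condition from the pointwise theorem. The uniform rate follows, in expectation, from an elementary martingale inequality.

**Keywords:** Density estimation, Riemannian manifold, Random field, Strong mixing, Mean squared error, Maximal inequality.

## 1. Introduction

Directions and shapes recorded over a spatial grid take values in a curved space, and they are dependent from site to site. A kernel estimator of their density has to be analysed with both features in mind.

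For independent observations on a compact manifold, such an estimator was introduced by Pelletier (2005) and studied further by Henry and Rodriguez (2009). Mixing sequences were treated by Abdillahi Isman et al. (2024). For Euclidean random fields, the theory goes back to Tran (1990) and Carbon et al. (1997). Nefzi, Khardani and Yao (2025), hereafter NKY, combined the two settings. Their main results are a mean squared error bound (Theorem 3.1) and a pointwise rate in probability (Theorem 3.2), followed by a uniform rate (Corollary 3.2).

Their proofs have two technical parts. The first, following Tran (1990), splits the sum of covariances at a distance depending on the bandwidth and treats the distant pairs through moments of order $2+\delta$. The shortest earlier arguments known to us also split this sum: see Bosq (1998, Chapter 2), Johannes and Subba Rao (2007) and El Machkouri (2011). The second part applies a Bernstein inequality for mixing fields from Dabo-Niang and Yao (2007). Inequalities of that kind are proved by coupling blocks with independent copies, or by iterating Hölder's inequality as in Valenzuela-Domínguez et al. (2017).

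Neither part is needed. Each covariance has two immediate bounds, and a weighted geometric mean of them is summable by the mixing assumption as it stands. This gives the variance, and Chebyshev's inequality then gives the pointwise rate. The two bounds are classical (Johannes and Subba Rao work with their minimum), and so is the geometric mean. The simplification is that nothing else is required.

Blocks are used only for the uniform rate, where Lemma 4.1 replaces the Bernstein inequality. The idea of using martingales instead of coupling appears in Dedecker and Merlevède (2016). Our lemma combines an exponential martingale, in the manner of Freedman (1975), with the usual bound for an expected maximum (Boucheron et al. (2013), Section 2.5).

Section 2 fixes the notation and assumptions. Section 3 states the results, numbered as in NKY, and Section 4 proves them.

## 2. Technical background

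### 2.1 Geometric notation

Let $(\mathcal M,g)$ be a compact smooth Riemannian manifold of dimension $d$ without boundary, with distance $d_g$ and volume measure $\nu_g$. Fix $0<h_*\le \operatorname{Inj}(\mathcal M)$, where $\operatorname{Inj}$ is the injectivity radius. We write $B(1)$ for the unit ball of $T_x\mathcal M$, and $\Delta f$ for the trace of $\operatorname{Hess}f$.

For $\|u\|<\operatorname{Inj}(\mathcal M)$, the volume density $\theta_x(\exp_xu)$ is the Jacobian of $\exp_x$ at $u$. The function $(x,y)\mapsto\theta_x(y)$ is smooth and positive on $\{d_g<\operatorname{Inj}(\mathcal M)\}$ and equals $1$ on the diagonal. Using a cutoff, we fix a smooth function $w\ge0$ on $\mathcal M\times\mathcal M$ such that $w(x,y)=1/\theta_x(y)$ when $d_g(x,y)\le h_*/2$. By compactness, $w$ is bounded and Lipschitz.

### 2.2 The estimator

Let $(X_{\mathbf i})_{\mathbf i\in\mathbb N^N}$ be a stationary $\mathcal M$-valued field with marginal density $f$ relative to $\nu_g$. It is observed on $\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$, which has $\widehat{\mathbf n}=n_1\cdots n_N$ sites. Limits are taken as $\widehat{\mathbf n}\to\infty$. With $h=h_{\mathbf n}$, Pelletier's estimator is

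$$\widehat f_{\mathbf n}(x)=\frac1{\widehat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K_x(X_{\mathbf i}),\qquad K_x(y)=\frac{w(x,y)}{h^d}\,K\Big(\frac{d_g(x,y)}h\Big).$$

We put

$$\Psi_{\mathbf n}=\sqrt{\frac{\log\widehat{\mathbf n}}{\widehat{\mathbf n}h^d}},\qquad m_2=\int_{B(1)}\|u\|^2K(\|u\|)\,du,\qquad R=\int_{B(1)}K^2(\|u\|)\,du .$$

Constants $C$ may change from line to line. They never depend on $x$, $\mathbf n$, $h$ or a set of sites.

### 2.3 Assumptions

For $\sigma$-fields $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$. Write $\mathcal B(E)=\sigma(X_{\mathbf i}:\mathbf i\in E)$. We suppose that, for a nonincreasing function $\varphi$ and all finite sets of sites $E,E'$,

$$\alpha(\mathcal B(E),\mathcal B(E'))\le C\min(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E')).\tag{2.1}$$

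**H1 (Kernel).** $K:\mathbb R^+\to\mathbb R^+$ is Lipschitz, vanishes outside $[0,1]$, and satisfies $\int_{\mathbb R^d}K(\|u\|)\,du=1$.

**H2 (Mixing).** $\sum_{r\ge1}r^{N-1}\varphi(r)^a<\infty$ for some $a\in(0,1/2)$.

**H3 (Bandwidth).** $h<h_*/2$, $h\to0$ and $\widehat{\mathbf n}h^d\to\infty$.

**H4 (Covering).** $\mathcal M$ is covered by $\mu_{\mathbf n}\le C(h^{d+1}\Psi_{\mathbf n})^{-d}$ balls with centres $x_k$ and radius $h_*^{-d/2}h^{d+1}\Psi_{\mathbf n}$.

**H5 (Density).** $f$ is of class $C^2$. We put $\widetilde C=\sup_x\|\operatorname{Hess}f(x)\|_{HS}$.

**H6 (Joint densities).** For $\mathbf i\ne\mathbf j$, the pair $(X_{\mathbf i},X_{\mathbf j})$ has a density with $|f_{\mathbf i,\mathbf j}(y,z)-f(y)f(z)|\le M$, for a fixed constant $M$.

**Comments on the assumptions**

1. Each assumption is implied by the one with the same name in NKY. H1 gives $m_2\le1$ and $R\le\|K\|_\infty$. H4 is used only in Corollary 3.2, where such a covering exists by compactness.
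2. If $\varphi(r)\le Cr^{-\theta}$ with $\theta>2N$, then H2 holds for every $a\in(N/\theta,1/2)$.
3. H6 is missing from the statements of NKY's two theorems, but their proofs of both use it, through their Proposition 3.2. We include it explicitly. Proposition 3.3 shows that both theorems are false without it.

## 3. Results

We begin with the bias $b(x)=\mathbb E\widehat f_{\mathbf n}(x)-f(x)$ and the variance.

**Proposition 3.1.** *Under H1, H3 and H5, uniformly in $x\in\mathcal M$,*

$$|b(x)|\le\tfrac12\widetilde Cm_2h^2\qquad\text{and}\qquad b(x)=\frac{m_2}{2d}\Delta f(x)\,h^2+o(h^2).$$

**Proposition 3.2.** *Under H1–H3, H5 and H6, for every $x\in\mathcal M$ and every finite nonempty set of sites $E$,*

$$\Big|\frac{h^d}{|E|}\operatorname{Var}\Big(\sum_{\mathbf i\in E}K_x(X_{\mathbf i})\Big)-Rf(x)\Big|\le C\big(h+h^{d(1-2a)}\big).\tag{3.1}$$

*In particular, $\widehat{\mathbf n}h^d\operatorname{Var}\widehat f_{\mathbf n}(x)\to Rf(x)$ uniformly in $x$.*

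These estimates control $MSE(x)=\mathbb E(\widehat f_{\mathbf n}(x)-f(x))^2$ and $MISE=\int_{\mathcal M}MSE\,d\nu_g$.

**Theorem 3.1.** *Under H1–H3, H5 and H6,*

$$\sup_{x\in\mathcal M}MSE(x)\le\frac{\widetilde C^2}4h^4+\frac{\|f\|_\infty\|K\|_\infty+o(1)}{\widehat{\mathbf n}h^d},\tag{3.2}$$

$$MISE\le\frac{\widetilde C^2}4\operatorname{Vol}(\mathcal M)\,h^4+\frac{\|K\|_\infty+o(1)}{\widehat{\mathbf n}h^d}.\tag{3.3}$$

Inequality (3.2) implies both MSE bounds of NKY, with smaller constants. In their MISE bound, the coefficient of $h^4$ has lost the factor $\widetilde C^2$ that appears in their integrated bias estimate, and (3.3) restores it. Some dependence on second derivatives is necessary. On the torus $\mathbb R^d/\mathbb Z^d$, the densities $1+\sin(2\pi ky_1)/(2k)$ and their gradients are bounded uniformly in $k$, whereas $\lim h^{-4}\int b^2$ is of order $k^2$ by Proposition 3.1.

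**Corollary 3.1** (Optimal rate). *Under the same assumptions, put $A=(m_2\Delta f(x)/(2d))^2$ and $V=Rf(x)$. If $h=c\,\widehat{\mathbf n}^{-1/(d+4)}$, then*

$$MSE(x)=\big(Ac^4+Vc^{-d}+o(1)\big)\,\widehat{\mathbf n}^{-4/(d+4)}.$$

*When $AV>0$, the asymptotically optimal bandwidth is given by $c=(dV/(4A))^{1/(d+4)}$.*

We turn to convergence in probability.

**Theorem 3.2.** *Assume H1, H3, H5 and H6. If $\varphi(r)\le Cr^{-\theta}$ with $\theta>2N$, or more generally if H2 holds, then for every $x\in\mathcal M$,*

$$|\widehat f_{\mathbf n}(x)-f(x)|=O(h^2)+o_p(\Psi_{\mathbf n}).$$

NKY also impose a condition linking $h$ to $\theta$, which is not needed here.

**Corollary 3.2.** *Assume H1 and H3–H6. Suppose that $\varphi(r)\le Cr^{-\theta}$ with $\theta>(d+2)N$, and that*

$$\lambda_{\mathbf n}:=\frac{\widehat{\mathbf n}}{\log\widehat{\mathbf n}}\;h^{\frac{d(\theta+(d+2)N)}{\theta-(d+2)N}}\longrightarrow\infty .$$

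*Then $\mathbb E\sup_x|\widehat f_{\mathbf n}(x)-\mathbb E\widehat f_{\mathbf n}(x)|=O(\Psi_{\mathbf n})$, and hence*

$$\sup_{x\in\mathcal M}|\widehat f_{\mathbf n}(x)-f(x)|=O(h^2)+O_p(\Psi_{\mathbf n}).$$

Since $\mu_{\mathbf n}\to\infty$, this implies the rate $O(h^2)+o_p(\mu_{\mathbf n}\Psi_{\mathbf n})$ stated by NKY.

The last result only justifies the presence of H6. None of the other proofs uses it.

**Proposition 3.3.** *Let $N=1$, $\mathcal M=S^2$ and $h=n^{-1/6}$, and let $K$ satisfy H1. There is a stationary sequence with uniform marginal law, satisfying (2.1) with $\varphi(r)=r^{-4}$, for which $\widehat f_n(x)-f(x)$ is not $o_p(n^{-7/24})$ at the north pole $x$.*

For large $n$, this example satisfies H1–H5. It also satisfies NKY's condition $n(\log n)^{-1}h^{\pm d\theta/(\theta-2N)}\to\infty$ with either sign (their statement and proof use opposite signs). Since $h^2+\Psi_n=o(n^{-7/24})$, the conclusions of Theorems 3.1 and 3.2 both fail for it.

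## 4. Proofs

We use two elementary facts. First, $w$ cancels the Jacobian of $\exp_x$, so the substitution $y=\exp_x(hu)$ gives, for bounded measurable $\psi$,

$$\int_{\mathcal M}K_x\psi\,d\nu_g=\int_{B(1)}K(\|u\|)\,\psi(\exp_x(hu))\,du.\tag{4.1}$$

In particular $\int K_x\,d\nu_g=1$. Also $0\le K_x\le\Lambda h^{-d}$, where $\Lambda=\|w\|_\infty\|K\|_\infty$.

Second, if $\xi$ and $\eta$ take values in $[0,s_0]$ and $[0,t_0]$, then writing $\xi=\int_0^{s_0}\mathbf 1_{\xi>s}\,ds$, and likewise for $\eta$, gives the classical inequality (compare Rio (1993))

$$|\operatorname{Cov}(\xi,\eta)|=\Big|\int_0^{s_0}\!\!\int_0^{t_0}\operatorname{Cov}(\mathbf 1_{\xi>s},\mathbf 1_{\eta>t})\,dt\,ds\Big|\le s_0t_0\,\alpha(\sigma(\xi),\sigma(\eta)).\tag{4.2}$$

**Proof of Proposition 3.1.** This is Pelletier's argument. Along the geodesic $\gamma(t)=\exp_x(tu)$, which has speed $\|u\|$, Taylor's formula gives

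$$f(\exp_x(hu))-f(x)=h\langle\operatorname{grad}f(x),u\rangle+\tfrac12h^2\operatorname{Hess}f(\dot\gamma(\tau),\dot\gamma(\tau))$$

for some $\tau\in(0,h)$. By (4.1), $b(x)$ is the integral of this expression against $K(\|u\|)\,du$. The linear term is odd in $u$, so the first claim follows. By compactness, the Hessian term tends to $\operatorname{Hess}f(x)(u,u)$ uniformly in $x$ and $u\in B(1)$. Since $\int u_ku_lK(\|u\|)\,du=\delta_{kl}m_2/d$, the second claim follows. ∎

**Proof of Proposition 3.2.** By (4.1), and because $w$ and $f$ are bounded and Lipschitz with $w(x,x)=1$,

$$h^d\,\mathbb EK_x^2(X_{\mathbf i})=\int_{B(1)}K^2(\|u\|)\,w(x,\exp_x(hu))\,f(\exp_x(hu))\,du=Rf(x)+O(h).$$

As $0\le\mathbb EK_x(X_{\mathbf i})\le\|f\|_\infty$, we get $h^d\operatorname{Var}K_x(X_{\mathbf i})=Rf(x)+O(h)$, uniformly in $x$.

For $\mathbf i\ne\mathbf j$, let $c_{\mathbf{ij}}=|\operatorname{Cov}(K_x(X_{\mathbf i}),K_x(X_{\mathbf j}))|$. By H6, $c_{\mathbf{ij}}\le M(\int K_x\,d\nu_g)^2=M$. By (4.2) and (2.1), $c_{\mathbf{ij}}\le Ch^{-2d}\varphi(\|\mathbf i-\mathbf j\|)$. Hence

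$$c_{\mathbf{ij}}=c_{\mathbf{ij}}^{1-a}\,c_{\mathbf{ij}}^{a}\le Ch^{-2ad}\varphi(\|\mathbf i-\mathbf j\|)^a .$$

At most $Cr^{N-1}$ sites lie at sup-norm distance $r$ from a given site, and $\varphi$ is nonincreasing. Therefore, by H2,

$$\frac{h^d}{|E|}\sum_{\mathbf i\ne\mathbf j\in E}c_{\mathbf{ij}}\le Ch^{d(1-2a)}\sum_{r\ge1}r^{N-1}\varphi(r)^a\le Ch^{d(1-2a)}.$$

Adding the diagonal terms proves (3.1). ∎

**Proof of Theorem 3.1 and Corollary 3.1.** By Proposition 3.2, uniformly in $x$,

$$MSE(x)=b(x)^2+\frac{Rf(x)+o(1)}{\widehat{\mathbf n}h^d}.$$

Insert $|b|\le\widetilde Ch^2/2$ and $R\le\|K\|_\infty$. Taking the supremum gives (3.2), and integrating gives (3.3). Inserting the expansion of $b$ instead gives $MSE(x)=(A+o(1))h^4+(V+o(1))/(\widehat{\mathbf n}h^d)$. The corollary follows by minimizing in $h$. ∎

**Proof of Theorem 3.2.** H2 holds by Comment 2, and $b(x)=O(h^2)$ by Proposition 3.1. For every $\varepsilon>0$, Chebyshev's inequality and Proposition 3.2 give

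$$\mathbb P\big(|\widehat f_{\mathbf n}(x)-\mathbb E\widehat f_{\mathbf n}(x)|>\varepsilon\Psi_{\mathbf n}\big)\le\frac{C}{\varepsilon^2\,\widehat{\mathbf n}h^d\Psi_{\mathbf n}^2}=\frac C{\varepsilon^2\log\widehat{\mathbf n}}\longrightarrow0.\qquad∎$$

Both theorems are now proved. The uniform rate needs one more tool.

**Lemma 4.1.** *Let $\mathcal G_1,\dots,\mathcal G_q$ be $\sigma$-fields. Put $\mathcal F_j=\mathcal G_1\vee\dots\vee\mathcal G_j$, with $\mathcal F_0$ trivial, and $\alpha_j=\alpha(\mathcal F_{j-1},\mathcal G_j)$. For $j\le q$ and $k\le m$, let $U_{jk}$ be centred and $\mathcal G_j$-measurable, with $|U_{jk}|\le1$. Then*

$$\mathbb E\max_k\sum_jU_{jk}\le\log m+\max_k\sum_j\mathbb EU_{jk}^2+e\,m\sum_j\alpha_j .$$

**Proof.** Put $P_{jk}=\mathbb E(e^{U_{jk}}\mid\mathcal F_{j-1})$, $D_{jk}=P_{jk}-\mathbb Ee^{U_{jk}}$ and $L_k=\prod_j(e^{U_{jk}}/P_{jk})$. Successive conditioning gives $\mathbb EL_k=1$. Since $e^u\le1+u+u^2$ on $[-1,1]$, we have $\log P_{jk}\le P_{jk}-1\le\mathbb EU_{jk}^2+D_{jk}^+$. Now $\sum_jU_{jk}=\log L_k+\sum_j\log P_{jk}$, so

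$$\max_k\sum_jU_{jk}\le\log\sum_kL_k+\max_k\sum_j\mathbb EU_{jk}^2+\sum_{j,k}D_{jk}^+ .$$

By Jensen's inequality, the first term on the right has expectation at most $\log m$. By (4.2), $\mathbb ED_{jk}^+=\operatorname{Cov}(\mathbf 1_{D_{jk}>0},e^{U_{jk}})\le e\,\alpha_j$. ∎

**Proof of Corollary 3.2.** Write $\Psi=\Psi_{\mathbf n}$ and $G=\widehat f_{\mathbf n}-\mathbb E\widehat f_{\mathbf n}$. Substituting the definition of $\Psi$ shows that

$$\rho_{\mathbf n}:=h^{-d(d+2)}\Psi^{\theta/N-d-2}=\lambda_{\mathbf n}^{-(\theta-(d+2)N)/(2N)}\longrightarrow0 .$$

In particular $\Psi\to0$, and we may assume $\Psi\le1$. Since $K$ and $w$ are bounded and Lipschitz, $|K_x(y)-K_{x'}(y)|\le Ch^{-d-1}d_g(x,x')$. Thus H4 gives

$$\sup_x|G(x)|\le\max_k|G(x_k)|+C\Psi.\tag{4.3}$$

We use the blocks of Tran (1990). Let $p=\lfloor\Psi^{-1/N}\rfloor$, and partition $\mathcal I_{\mathbf n}$ into its nonempty intersections with the cubes $p\mathbf l+\{1,\dots,p\}^N$, $\mathbf l\in\mathbb Z^N$. Sort these blocks into $2^N$ classes according to $\mathbf l$ modulo $2$. The blocks $Q_1,\dots,Q_q$ of one class are at mutual distance greater than $p$.

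Apply Lemma 4.1 to each class, with $\mathcal G_j=\mathcal B(Q_j)$, $m=2\mu_{\mathbf n}$ and the variables

$$U_{j,k,\pm}=\pm\frac{h^d\Psi}\Lambda\sum_{\mathbf i\in Q_j}\big(K_{x_k}(X_{\mathbf i})-\mathbb EK_{x_k}(X_{\mathbf i})\big).$$

They satisfy $|U_{j,k,\pm}|\le p^N\Psi\le1$. The three terms in the lemma are bounded as follows.

- Eventually $h\ge\widehat{\mathbf n}^{-1/d}$ and $\Psi\ge\widehat{\mathbf n}^{-1/2}$, so $\log m\le C\log\widehat{\mathbf n}$.
- By (3.1), $\sum_j\mathbb EU_{j,k,\pm}^2\le Ch^d\Psi^2\sum_j|Q_j|\le C\log\widehat{\mathbf n}$.
- By (2.1), $\alpha_j\le C|Q_j|p^{-\theta}$. Using $p\ge\Psi^{-1/N}/2$ and $\widehat{\mathbf n}=h^{-d}\Psi^{-2}\log\widehat{\mathbf n}$, we get $m\sum_j\alpha_j\le C\mu_{\mathbf n}\widehat{\mathbf n}\Psi^{\theta/N}\le C\rho_{\mathbf n}\log\widehat{\mathbf n}$.

Summing over the $2^N$ classes gives $\widehat{\mathbf n}h^d\Psi\;\mathbb E\max_k|G(x_k)|\le C\log\widehat{\mathbf n}$, that is, $\mathbb E\max_k|G(x_k)|\le C\Psi$. The result follows from (4.3), Markov's inequality and Proposition 3.1. ∎

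**Proof of Proposition 3.3.** We build a sequence that repeats values close to the poles for a long time. State-dependent holding times are a familiar source of counterexamples under mixing; see Doukhan et al. (1994).

*Construction.* For $j\in\mathbb Z$, let $W_j$, $\phi_j$, $\xi_j$ be independent and uniform on $(0,1)$, $[0,2\pi)$ and $\{-1,1\}$ respectively. Say that $j$ *reaches* $i$ if $j\le i$ and $W_j\le(i-j+1)^{-5}$. Each $i$ reaches itself and is almost surely reached by only finitely many $j$. Let $J(i)$ be the one with the smallest $W_j$. The distribution function $F$ of $W_{J(i)}$ is continuous, and for $0<r<1$,

$$F(r)\ge1-(1-r)^{\lfloor r^{-1/5}\rfloor}\ge r^{4/5}/4 .$$

Let $Y_j\in S^2$ have height $1-F(W_j)$ and longitude $\phi_j$, and put $X_i=\xi_{J(i)}Y_{J(i)}$. This sequence is stationary. The height and longitude of $X_i$ are independent and uniform, so $X_i$ is uniform on $S^2$.

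*Mixing.* Let $|E|\le|E'|$ and $\operatorname{dist}(E,E')=r\ge1$. The set $I=\bigcup_{i\in E}\{i-r+1,\dots,i\}$ contains $E$ and is disjoint from $E'$. The probability that an index outside $I$ reaches $E$ is at most $|E|\sum_{l>r}l^{-5}$. The probability that an index in $I$ reaches $E'$ is at most $|I|r^{-5}\le|E|r^{-4}$. Outside these two events, $(X_i)_{i\in E}$ agrees with a function of the variables indexed by $I$, and $(X_i)_{i\in E'}$ agrees with a function of the others. These functions are independent, so $\alpha(\mathcal B(E),\mathcal B(E'))\le C|E|r^{-4}$.

*Lower bound.* For large $n$ we have $K_x(-Y_j)=0$, and so

$$\widehat f_n(x)=\sum_jv_j(1+\xi_j),\qquad v_j=\frac{K_x(Y_j)}{2n}\,\#\{1\le i\le n:J(i)=j\}.$$

The weights $v_j$ are independent of the signs. Let $T$ be the number of nonzero weights. If $v_j>0$, then $F(W_j)\le1-\cos h\le h^2$, so $W_j\le Cn^{-5/12}$. Moreover, either $1\le j\le n$ or $j$ reaches $1$. Hence $\mathbb ET\le Cn^{7/12}$.

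Put $\sigma^2=\sum_jv_j^2$. By the Cauchy–Schwarz inequality, $\widehat f_n(x)\le2\sigma\sqrt T$. Given the weights, $S=\sum_jv_j\xi_j$ is symmetric, with variance $\sigma^2$ and fourth moment at most $3\sigma^4$. The Paley–Zygmund inequality $\mathbb P(Z\ge\mathbb EZ/4)\ge\frac9{16}(\mathbb EZ)^2/\mathbb EZ^2$, applied conditionally to $Z=S^2$, gives $|S|\ge\sigma/2$ with conditional probability at least $3/16$. By symmetry, $|\widehat f_n(x)-f(x)|\ge\sigma/2$ with probability at least $3/32$. On that event,

$$\widehat f_n(x)\le4\sqrt T\,|\widehat f_n(x)-f(x)| .$$

If $\widehat f_n(x)-f(x)$ were $o_p(n^{-7/24})$, the left side would tend to $1/(4\pi)$ and the right side to $0$, both in probability. This is a contradiction. ∎
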